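# Matched-Score Poisson Subsampling for Rank Regression with Massive Data: Sharp Efficiency Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** On full data, Wilcoxon rank regression has asymptotic efficiency at least 0.864 relative to least squares, and normal scores raise this bound to one. We determine what replaces these bounds when each method uses inverse probability weights and its own L- or A-optimal Poisson subsampling probabilities. We assume a fixed dimension, a limiting sampling fraction $c<1$, and errors that are independent of the covariates and have a Lipschitz density and finite variance. First, we construct a rank score that is never less efficient than optimally subsampled least squares. No monotone score has a larger worst-case efficiency, and up to scale no other attains it. For $c=0$ it is the Laplace quantile function. Second, we find the least favorable error law for biweighted Poisson subsampling in rank regression. Its worst-case efficiency is $64/81$ when $c=0$, and no kernel or fixed bandwidth improves it. Third, for convex rank criteria built from $k$-tuples instead of pairs, the best worst-case efficiency is $1-\Theta(k^{-2})$, with absolute constants. A pilot-based algorithm attains the bound of one without estimating the error density.

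## 1 Introduction

Optimal subsampling reduces the cost of fitting a model to massive data by favoring influential observations and correcting for this choice with inverse probability weights. Wang, Zou and Wang (2022) treat Poisson subsampling for losses that are sums over observations. For pairwise losses, He and Xia (2025) study perturbation subsampling in rank regression (RR), and Davy et al. (2026) compare sampling pairs with sampling observations. The closest work to ours is Li, Xia and Zhong (2026). They introduce biweighted Poisson subsampling (BIPS) for RR and for the convoluted rank regression (CRR) of Zhou et al. (2024). They derive the optimal probabilities and compare the resulting estimators numerically with subsampled least squares (LS).

A main argument for rank methods is their *guarantee*, by which we mean the infimum over error laws of the asymptotic relative efficiency (ARE) with respect to LS. On full data it is $108/125$ for Wilcoxon scores (Hodges and Lehmann, 1956) and one for normal scores (Chernoff and Savage, 1958). Later work includes bounds between different scores (Hallin et al., 2013), a version for randomized trials (Ghosh et al., 2021), and regression with non-monotone scores (Tu et al., 2026). In these results, whether an observation is used does not depend on its error.

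Optimal probabilities do depend on the error, and this raises two difficulties. (i) Each loss has its own optimal design, so two methods are compared on different subsamples. (ii) The probabilities are capped at one, so the comparison involves the sampling fraction and the covariate law. We know of no earlier guarantee in this setting. Our contributions are as follows.

- We construct a score, matched to the sampling fraction and the covariate law, whose guarantee is one. It is the unique best monotone score, and a data-driven algorithm attains its variance. In particular, normal scores lose the Chernoff–Savage property for every $c<1$.
- We identify the least favorable error law of BIPS-RR for every $c<1$, and show that smoothing with a fixed bandwidth cannot raise the guarantee. For $c=0$, the guarantees of BIPS-RR and of Gaussian-kernel BIPS-CRR both equal $64/81$.
- We bound how far multiplicative weighting can go with rank losses of higher order. At order $k$, the smallest shortfall from one among convex criteria is of order $k^{-2}$.

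Our basic inequality adapts the elementary proof of the Chernoff–Savage bound by Gastwirth and Wolff (1968). For $c=0$ and no smoothing, the constant $64/81$ reduces to a known moment–entropy inequality (Lutwak et al., 2005). Design-weighted ranks were used for testing by Lumley and Scott (2013).

## 2 Methodology

### 2.1 Preliminaries

Let $(\mathbf X_i,Y_i)$, $i=1,\ldots,n$, be i.i.d. observations from
$$Y=\mathbf X^\top\boldsymbol\beta_0+\epsilon,\qquad \mathbf X\in\mathbb R^p,$$
with $p$ fixed. Write $F$, $f$ and $Q$ for the distribution function, density and quantile function of $\epsilon$. Put $U=F(\epsilon)$, $\widetilde{\mathbf X}=\mathbf X-\mathbb E\mathbf X$, $\Sigma=\operatorname{cov}(\mathbf X)$ and $m(u)=\min(u,1-u)$. Integrals without limits are over $(0,1)$.

Let $r$ be the target subsample size, with $r/n\to c$. A *design* is a function $w=w(\mathbf X,U)$ with $0\le w\le1/c$ and $\mathbb Ew=1$, where $1/0=\infty$. Observation $i$ is retained independently with probability $\pi_i=\min\{1,rw(\mathbf X_i,U_i)/n\}$. Its weight $W_i$ is $1/\pi_i$ if it is retained and zero otherwise.

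For designs bounded away from zero, the estimators we compare have asymptotic covariance, at rate $\sqrt r$, of the form
$$\gamma^{-2}\Sigma^{-1}\Omega(g,w)\Sigma^{-1},\qquad \Omega(g,w)=\mathbb E\{\widetilde{\mathbf X}\widetilde{\mathbf X}^\top g(U)^2/w\}.\tag{1}$$
For the slope of weighted LS with an intercept, $g=Q-\mathbb E\epsilon$ and $\gamma=1$.

BIPS-CRR minimizes $\sum_{i\ne j}W_iW_jL_h(e_i-e_j)$. Here $e_i=Y_i-\mathbf X_i^\top\boldsymbol\beta$, and $L_h$ is the convolution of $|\cdot|$ with $K_h=K(\cdot/h)/h$ for a symmetric density $K$. Theorem 3.1 of Li, Xia and Zhong (2026) gives (1) with
$$g=J_h\circ Q,\qquad J_h(x)=\mathbb EL_h'(x-\epsilon),\qquad \gamma=\gamma_h=2\mathbb EK_h(\epsilon-\epsilon'),$$
where $\epsilon'$ is an independent copy of $\epsilon$. BIPS-RR is the case $h=0$, with $J_0=2F-1$ and $\gamma_0=2\int_{\mathbb R}f^2$.

We measure a covariance matrix $V$ by $\operatorname{tr}(A\Sigma V\Sigma A^\top)$. The choices $A=I$ and $A=\Sigma^{-1}$ give L- and A-optimality, and all results hold for both. With $R=\|A\widetilde{\mathbf X}\|$, the optimal value for (1) is $N(g)^2/\gamma^2$, where
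$$N(g)^2=\inf_w\mathbb E\{R^2g(U)^2/w\}\tag{2}$$
and $0/0=0$. Replacing $w$ by $(1-\varrho)w+\varrho$ shows that designs bounded away from zero give the same infimum. For centered errors, the ARE with respect to optimally subsampled LS is therefore
$$\mathrm{ARE}=\gamma^2N(Q)^2/N(g)^2.\tag{3}$$

### 2.2 Poisson Subsampling Estimation with General Scores

A *score* is a nondecreasing, nonconstant $\varphi\in L^2(0,1)$ with $\int\varphi=0$. It is *symmetric* if $\varphi(1-u)=-\varphi(u)$.

Let $v_i=W_i/\sum_jW_j$. Partition $(0,1]$ into consecutive intervals $I_i$ of lengths $v_i$, in increasing order of the retained residuals. We minimize the weighted form of the dispersion of Jaeckel (1972),
$$D_\varphi(\boldsymbol\beta)=\sum_ie_i\int_{I_i}\varphi(u)\,du.\tag{4}$$
By the rearrangement inequality, (4) is the maximum of the same expression over all orderings. It is thus convex in $\boldsymbol\beta$, and one evaluation needs only a sort of the subsample.

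For Lipschitz scores, Theorem 3.1 below gives (1) with
$$g=\varphi,\qquad \gamma=\gamma(\varphi,F)=\int f(Q(u))\,d\varphi(u).$$
For every score, we define $\mathrm{ARE}(\varphi,F)$ by (3) with these values.

For $\varphi(u)=2u-1$, criterion (4) equals $\frac12\sum_{i,j}v_iv_j|e_i-e_j|$, so its minimizer is BIPS-RR. More generally, a *rank loss of order $k$* is $\ell(x_1,\ldots,x_k)=\sum_ja_jx_{(j)}$, where $x_{(1)}\le\cdots\le x_{(k)}$ and $\sum_ja_j=0$. The formula for expected order statistics gives
$$\sum_{i_1,\ldots,i_k}v_{i_1}\cdots v_{i_k}\,\ell(e_{i_1},\ldots,e_{i_k})=D_\varphi(\boldsymbol\beta),\qquad \varphi(u)=k\sum_{j=1}^ka_j\binom{k-1}{j-1}u^{j-1}(1-u)^{k-j}.$$
By a *convex rank criterion of order $k$* we accordingly mean (4) with a polynomial score of degree at most $k-1$.

### 2.3 The Matched Score

Define the even convex function
$$\rho(x)=\int_0^{|x|}\mathbb E\max(R,cR^2t)\,dt.\tag{5}$$
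Call $z\in L^2(0,1)$ *calibrated* if $z\ne0$ a.e. and
$$\mathbb E\min\{1/c,\,R|z(U)|\}=1.\tag{6}$$
There is exactly one $\lambda>0$ for which the density $f_*\propto e^{-\lambda\rho}$ has a calibrated quantile function (Appendix A.1). We denote this law by $F_*$ and call its quantile function $\varphi_*$ the *matched score*. It does not depend on $F$.

For $c=0$, the matched score is, for every covariate law, proportional to the Laplace quantile function
$$\operatorname{sgn}(u-\tfrac12)\log\frac1{2m(u)}.\tag{7}$$
For $c>0$ and constant $R$, $\rho$ is a reverse Huber function (Owen, 2007), so $f_*$ has a Laplace center and Gaussian tails.

## 3 Theoretical Properties

We use the following conditions.

- **(A1)** $\mathbf X$ is independent of $\epsilon$, $\mathbb E\|\mathbf X\|^4<\infty$, $\Sigma$ is positive definite, and $\mathbb P(\mathbf X=\mathbb E\mathbf X)=0$.
- **(A2)** The density $f$ is Lipschitz on $\mathbb R$.
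- **(A3)** $r\to\infty$ and $r/n\to c\in[0,1)$.

Let $\mathcal F$ be the class of laws satisfying (A2) with finite variance and mean zero. The variance is needed only for LS, centering affects no slope estimator, and symmetry is not required. Guarantees are infima over $\mathcal F$, and we write $e(\varphi)=\inf_{F\in\mathcal F}\mathrm{ARE}(\varphi,F)$. All proofs are in the Appendix.

### 3.1 Asymptotic Normality and Optimal Probabilities

**Theorem 3.1.** *Assume (A1), (A2) and $n\ge r\to\infty$. Let $\varphi_n$ be nonrandom Lipschitz scores, and let $\pi_i=rw_n(\mathbf X_i,U_i)/n\le1$ for nonrandom functions $w_n$. Suppose that*
$$\|\varphi_n'\|_\infty+\|1/w_n\|_\infty=O(\log r),\qquad\gamma(\varphi_n,F)\to\gamma\in(0,\infty),\qquad\Omega(\varphi_n,w_n)\to\Omega.$$
*Then any minimizer $\widehat{\boldsymbol\beta}$ of $D_{\varphi_n}$ satisfies*
$$\sqrt r(\widehat{\boldsymbol\beta}-\boldsymbol\beta_0)\xrightarrow{d}\mathcal N(\mathbf 0,\gamma^{-2}\Sigma^{-1}\Omega\Sigma^{-1}).$$

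**Theorem 3.2.** *Assume (A1)–(A3), and let $z$ be calibrated. Then $w_z=\min\{1/c,R|z(U)|\}$ attains the infimum defining $N(z)$, and*
$$N(z)^2=\int z\rho'(z),\qquad \int g\rho'(z)\le N(g)N(z)\quad\text{for all }g\in L^2(0,1).\tag{8}$$

The capped form of $w_z$ is familiar from Wang, Zou and Wang (2022) and Li, Xia and Zhong (2026). The dual inequality in (8) is what lets us compare methods that use different designs.

### 3.2 Sharp Efficiency Bounds

**Theorem 3.3.** *Under (A1) and (A3), the following hold.*

*(i) (lower bound) $\mathrm{ARE}(\varphi_*,F)\ge1$ for every $F\in\mathcal F$, with equality exactly when $F$ is a rescaling of $F_*$.*

*(ii) (optimality) At $F_*$, every score has ARE at most one. So does BIPS-CRR with any kernel and bandwidth.*

*(iii) (uniqueness) If a score $\varphi$ is not a.e. a positive multiple of $\varphi_*$, then $e(\varphi)<1$.*

The density $f_*$ has a corner at zero and so is never normal. Hence normal scores have guarantee below one for every $c<1$.

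The matched score is unbounded, but little is lost by truncating it. By Lemma A.2, holding it constant on $(0,\eta)$ and on $(1-\eta,1)$ leaves a guarantee of at least $(1-2\eta)^3$.

**Theorem 3.4.** *Under (A1) and (A3), the following hold.*

*(i) (least favorable law) The guarantee of BIPS-RR is attained at the density $f_W\propto(a-\rho)_+$, where $a>0$ makes its quantile function calibrated. For $c=0$, this density is triangular and the guarantee is $64/81$.*

*(ii) (upper bound) For every kernel and every fixed $h>0$, the guarantee of BIPS-CRR is at most that of BIPS-RR.*

*(iii) (lower bound) If $K$ is the density of the difference of two i.i.d. variables with a log-concave density, then the guarantee of BIPS-CRR is at least $64/81$ for every $h\ge0$.*

Part (iii) covers the Gaussian, Laplace, logistic and triangular kernels. For these, the guarantee at $c=0$ is exactly $64/81\approx0.790$ at every bandwidth. The Epanechnikov kernel is covered by (ii) but not by (iii).

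Next we ask how much is gained by replacing pairs with $k$-tuples. Let $\bar e_k$ be the supremum of $e(\varphi)$ over polynomial scores of degree at most $k-1$.

**Theorem 3.5.** *There are absolute constants $C_1,C_2>0$ such that, under (A1) and (A3),*
$$C_1k^{-2}\le1-\bar e_k\le C_2k^{-2}\qquad\text{for all }k\ge2.$$

The constants depend on neither $c$, $p$ nor the covariate law. Thus no convex rank criterion of finite order reaches the guarantee of the matched score, however its probabilities are chosen.

## 4 Practical Implementation

The matched score and its design involve unknown quantities. We set aside a uniform pilot sample of size $r_0$ and let $n$ count the remaining observations.

**Algorithm 1 (matched-score Poisson subsampling).** Input: $r_0$, $r$ and $\eta\in(0,1/2)$.

1. **Pilot estimation.** From the pilot, compute the RR estimator $\widehat{\boldsymbol\beta}_P$, the empirical distribution function $\widehat F$ of its residuals, and the sample versions $\widehat{\boldsymbol\mu}$ and $\widehat A$ of $\mathbb E\mathbf X$ and $A$. Put $\widehat R(\mathbf x)=\|\widehat A(\mathbf x-\widehat{\boldsymbol\mu})\|$.
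2. **Score.** Compute the matched score $\widehat\varphi$ with $r/n$ in place of $c$ and the pilot distribution of $\widehat R$ in place of the law of $R$. Put $\varphi_n(u)=\widehat\varphi(\max\{\eta,\min(u,1-\eta)\})$.
3. **Poisson subsampling.** Retain observation $i$ with probability
$$\pi_i=(1-\eta)\min\Big\{1,\ \frac rn\widehat R(\mathbf X_i)\,\big|\varphi_n\big(\widehat F(Y_i-\mathbf X_i^\top\widehat{\boldsymbol\beta}_P)\big)\big|\Big\}+\eta\frac rn .$$
4. **Estimation.** Output a minimizer $\widehat{\boldsymbol\beta}_*$ of $D_{\varphi_n}$.

**Theorem 4.1.** *Assume (A1)–(A3), $r_0\to\infty$, $r_0=o(r)$, $\eta\to0$ and $1/\eta=O(\log r_0)$. Then Algorithm 1 is well defined with probability tending to one, its expected subsample size given the pilot is $r\{1+o_p(1)\}$, and*
$$\sqrt r(\widehat{\boldsymbol\beta}_*-\boldsymbol\beta_0)\xrightarrow{d}\mathcal N\big(\mathbf 0,\ \gamma(\varphi_*,F)^{-2}\Sigma^{-1}\Omega(\varphi_*,w_{\varphi_*})\Sigma^{-1}\big).$$

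No error moment is needed here. When the error variance is finite, Theorems 3.2 and 3.3 show that this covariance is no worse, in the chosen criterion, than that of weighted LS under any design.

## 5 Numerical Illustration

For $c=0$ we have $N(g)=\mathbb ER\int|g|$, so the ARE does not depend on the covariate law. Table 1 evaluates (3). The entry $1.23$ comes from numerical integration, and the others are exact.

**Table 1.** ARE with respect to LS on full data (first row) and under optimal subsampling with $c=0$ (other rows).

| Method | Triangular | Normal | Logistic | Laplace |
|---|---|---|---|---|
| RR, full data | $8/9$ | $3/\pi\approx0.95$ | $\pi^2/9\approx1.10$ | $3/2$ |
| BIPS-RR | $64/81$ | $8/\pi^2\approx0.81$ | $(\frac43\log2)^2\approx0.85$ | $1$ |
| Matched score (7) | $16/9$ | $1.23$ | $(\frac32\log2)^2\approx1.08$ | $1$ |

Optimal subsampling reverses two familiar comparisons. Under logistic errors, RR is efficient on full data but loses to LS after subsampling. Under normal errors, LS is efficient on full data but loses to the matched score, whose variance is about a third below that of BIPS-RR.

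## 6 Discussion

Under optimal Poisson subsampling, the function $\rho$ takes the role that $x^2$ has on full data. The Hodges–Lehmann parabola becomes $(a-\rho)_+$, and the normal law becomes $e^{-\lambda\rho}$.

The results have three limits. (i) They concern independent sampling with inverse probability weights. Conditional likelihood estimators (Wang and Kim, 2022) and dependent sampling lie outside the comparison. (ii) The guarantees for BIPS-CRR are for a fixed bandwidth, and Theorem 3.5 concerns rank losses only. (iii) A better guarantee does not imply that the matched score improves on BIPS-RR at every error law.

## Appendix: Proofs

### A.1 Basic facts and proof of Theorem 3.2

The map $(x,w)\mapsto x^2/w$ is jointly convex, so $N^2$ is convex. It is also even and homogeneous of degree two. Cauchy–Schwarz and the design $w=1$ give
$$\mathbb ER\,\|g\|_1\le N(g)\le(\mathbb ER^2)^{1/2}\|g\|_2.$$
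Hence $N$ is a norm, continuous on $L^2$.

*Proof of Theorem 3.2.* Put $T=R|z|/w_z=\max(1,cR|z|)$. Then $\mathbb E(RT\mid U)=|\rho'(z(U))|$. Let $w$ be any design. Where $T>1$ we have $w_z=1/c\ge w$, so $(w-w_z)(T^2-1)\le0$ everywhere. Consequently
$$\mathbb E(wT^2)\le\mathbb E(w_zT^2)=\mathbb E(R^2z^2/w_z)=\int z\rho'(z)=:v.$$
Cauchy–Schwarz gives $\{\int g\rho'(z)\}^2\le v\,\mathbb E(R^2g^2/w)$. Taking $g=z$ shows that $N(z)^2=v$, and (8) follows. ∎

Using the design $w_z$ for another function $g$ also gives
$$N(g)^2\le\int g^2\rho'(z)/z.\tag{9}$$

*Calibration.* For the family $e^{-\lambda\rho}$, the left side of (6) is continuous in $\lambda$, and strictly decreasing by the monotone likelihood ratio in $|x|$. It tends to $0$ as $\lambda\to\infty$. As $\lambda\to0$, the maximum of the density tends to zero, so it tends to $1/c>1$. This determines $\lambda$. Continuity and the same two limits give $a$ in Theorem 3.4.

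*Properties of $F_*$.* Put $\sigma_*=\lambda\rho'(\varphi_*)$ and $S_*(u)=\int_u^1\sigma_*$. Since $f_*'=-\lambda\rho'f_*$, integration by parts gives $N(\varphi_*)^2=1/\lambda$, and
$$S_*=f_*\circ\varphi_*=1/\varphi_*',\qquad\int g\sigma_*\le N(g)/N(\varphi_*).\tag{10}$$
The function $S_*$ is concave, symmetric about $1/2$, and zero at the endpoints. Therefore $S_*$ increases with $m$, $S_*/m$ is nonincreasing in $m$, and
$$S_*\ge2f_*(0)\,m,\qquad|S_*'|\le S_*/m.\tag{11}$$

*A consequence of (A2).* If $f$ has Lipschitz constant $L$, then $|(f^2)'|\le2Lf$. Hence
$$|f(x)-f(y)|^2\le2L|F(x)-F(y)|,\qquad f(Q(u))^2\le2Lm(u).\tag{12}$$

**Lemma A.1.** *Let $\sigma$ be a score, $S(u)=\int_u^1\sigma$, and $F\in\mathcal F$. For every locally absolutely continuous score $\varphi$,*
$$\gamma(\varphi,F)\int Q\sigma\ \ge\ \Big(\int\sqrt{\varphi'S}\Big)^2 .$$
*Equality holds exactly when $\varphi'(F)f^2$ is proportional to $S(F)$ a.e. on $\{0<F<1\}$.*

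*Proof.* Write $\epsilon=\int_{\mathbb R}\{1(\epsilon>x)-1(0>x)\}\,dx$. Fubini's theorem gives $\int Q\sigma=\int_{\mathbb R}S(F(x))\,dx$. Also $\gamma(\varphi,F)=\int_{\mathbb R}\varphi'(F)f^2dx$. Apply Cauchy–Schwarz and substitute $u=F(x)$. ∎

### A.2 Proof of Theorem 3.3

*Part (ii).* At $F_*$, Fubini's theorem gives $\gamma(\varphi,F_*)=\int S_*\,d\varphi=\int\varphi\sigma_*$. Similarly, $\gamma_h=\mathbb EJ_h'(\epsilon)=\int(J_h\circ\varphi_*)\sigma_*$. In both cases, (10) bounds (3) by one.

*Part (i).* By (10) and Lemma A.1,
$$\mathrm{ARE}(\varphi_*,F)^{1/2}\ge\gamma(\varphi_*,F)\int Q\sigma_*\ge\Big(\int\sqrt{\varphi_*'S_*}\Big)^2=1.$$
Equality forces $f\propto S_*(F)$. Then $\varphi_*\circ F$ is affine, so $F$ is a rescaling of $F_*$. Conversely, these laws give equality by (ii) and scale invariance.

*Part (iii).* Suppose that $e(\varphi)\ge1$. By (ii), $\mathrm{ARE}(\varphi,\cdot)$ is minimized at $F_*$. Take $g$ with $g'\in C_c^\infty(0,1)$ and $\int g=0$. For small $|t|$, $Q_t=\varphi_*+tg$ is the quantile function of some $F_t\in\mathcal F$. With $\bar\gamma=\gamma(\varphi,F_*)$,
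$$\gamma(\varphi,F_t)=\int\frac{d\varphi}{\varphi_*'+tg'}=\bar\gamma-t\int g'S_*^2\,d\varphi+O(t^2).$$

To bound $N(Q_t)$, fix $\tau>0$ and use the design $w_t=(1-\tau|t|)w_{\varphi_*}+\tau|t|$. Expanding the square gives three terms.

- The first is at most $N(\varphi_*)^2/(1-\tau|t|)$.
- The cross term is $2t\{\int g\rho'(\varphi_*)+o(1)\}$, by dominated convergence.
- The last is $|t|\,\mathbb E(R^2g^2|t|/w_t)=o(t)$, because $|t|/w_t\le1/\tau$ and $|t|/w_t\to0$ a.s.

Since $\tau$ is arbitrary and $\int g\sigma_*=\int g'S_*$,
$$N(Q_t)/N(\varphi_*)\le1+t\int g'S_*\,du+o(t).$$
Minimality, applied with both signs of $t$, now gives $\int g'S_*^2\,d\varphi=\bar\gamma\int g'S_*\,du$. As $g'$ is arbitrary, $d\varphi=\bar\gamma\,d\varphi_*$. Both scores have mean zero, so $\varphi=\bar\gamma\varphi_*$. ∎

### A.3 Proof of Theorem 3.4

Let $\varphi(u)=2u-1$.

*Part (i).* Let $z$ be the quantile function of $f_W$, and take $\sigma=\rho'(z)$ in Lemma A.1. Together with (8), this gives
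$$\gamma(\varphi,F)N(Q)N(z)\ge\gamma(\varphi,F)\int Q\sigma\ge\Big(\int\sqrt{2S}\Big)^2.$$
At $f=f_W$, the first inequality is an equality by (8). So is the second, because $S(F(x))=\int_x^\infty\rho'f_W\propto f_W(x)^2$. Hence $f_W$ minimizes the ARE.

For $c=0$, $f_W$ is a rescaling of $(1-|x|)_+$. This density has $\gamma_0=4/3$ and $\mathbb E|\epsilon|=1/3$. Since $\int|\varphi|=1/2$, the ARE is $(8/9)^2$.

*Part (ii).* Multiplying the errors by $s$ has the same effect on (3) as replacing $h$ by $h/s$. Apply this to $f_W$ and let $s\to\infty$. Then $J_{h/s}\to J_0$ uniformly. Also $\gamma_{h/s}\to\gamma_0$, because $\epsilon-\epsilon'$ has a bounded continuous density. The ARE therefore tends to the guarantee of BIPS-RR.

*Part (iii).* Fix $u$ and take $\sigma(v)=1(v>u)-(1-u)$. Then $S(v)=\min(u,v)-uv$ and $\int\sqrt S=\frac23\sqrt{u(1-u)}$. Let $Z$ have finite variance, distribution function $G$ and Lipschitz density $f_Z$. Lemma A.1 gives
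$$2\int_{\mathbb R}f_Z^2\cdot\operatorname{cov}\{Z,b(Z)\}\ge\tfrac89\operatorname{cov}\{2G(Z)-1,b(Z)\}\tag{13}$$
for $b=1(\cdot>t)$. By taking mixtures, (13) holds for every bounded nondecreasing $b$.

Let $K$ be the density of $V-V'$ as in the statement, and put $Z=\epsilon+hV$ with $V$ independent of $\epsilon$. Then
$$\gamma_h=2\int_{\mathbb R}f_Z^2,\qquad J_h(\epsilon)=\mathbb E\{2G(Z)-1\mid\epsilon\}.$$
A log-concave location family has monotone likelihood ratio, so $b(z)=\mathbb P(\epsilon>t\mid Z=z)$ has a nondecreasing version. For this $b$, (13) becomes
$$\gamma_h\,\mathbb E\{\epsilon\,1(\epsilon>t)\}\ge\tfrac89\,\mathbb E\{J_h(\epsilon)1(\epsilon>t)\}\qquad\text{for all }t.$$

The variable $\xi=8J_h(\epsilon)/(9\gamma_h)$ is centered and nondecreasing in $\epsilon$. The last display is thus the integrated-quantile criterion for $\xi$ to be below $\epsilon$ in convex order. By Strassen (1965), there is then a variable $\epsilon^\dagger$, distributed as $\epsilon$, with $\mathbb E(\epsilon^\dagger\mid\xi)=\xi$. Take the pair $(\xi,\epsilon^\dagger)$ independent of $\mathbf X$.

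For any design $w$, put $w^\dagger=w(\mathbf X,F(\epsilon^\dagger))$ and $\bar w=\mathbb E(w^\dagger\mid\mathbf X,\xi)$. Then $\bar w$ is a design, and conditional Cauchy–Schwarz gives
$$\xi^2/\bar w\le\mathbb E\{(\epsilon^\dagger)^2/w^\dagger\mid\mathbf X,\xi\}.$$
Multiply by $R^2$, take expectations, and minimize over $w$. This yields $8N(J_h\circ Q)/(9\gamma_h)\le N(Q)$. ∎

### A.4 Proof of Theorem 3.5

In this subsection, $C$ denotes absolute constants.

**Lemma A.2.** *If $\varphi$ is a symmetric, locally absolutely continuous score and $\theta=\varphi'S_*$, then $e(\varphi)\ge(\int\sqrt\theta)^4/\int\theta^2$.*

*Proof.* Lemma A.1 and (10) give $\gamma(\varphi,F)N(Q)\ge N(\varphi_*)(\int\sqrt\theta)^2$. For $u>1/2$, Cauchy–Schwarz gives $\varphi(u)^2\le\varphi_*(u)\int_{1/2}^u\theta^2\varphi_*'$. By (9), symmetry and Fubini's theorem,
$$\frac{N(\varphi)^2}{N(\varphi_*)^2}\le\int\frac{\varphi^2\sigma_*}{\varphi_*}\le\int\theta^2\varphi_*'S_*=\int\theta^2.\qquad∎$$

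**Upper bound on $1-\bar e_k$.** We may assume that $k$ is large. Put $y=\theta-1$. The inequalities $\sqrt{1+y}\ge1+y/2-y^2/2$ and $x^4\ge4x-3$ give $(\int\sqrt\theta)^4\ge\int\theta^2-3\int y^2$. By Lemma A.2, it suffices to find a positive polynomial $P$ of degree at most $k-2$ with
$$P(u)=P(1-u),\qquad\int(PS_*-1)^2\le Ck^{-2}.$$

Let $Z\sim F_*$. Then $1=\lambda\mathbb E\{Z\rho'(Z)\}\ge\lambda c\,\mathbb ER^2\,\mathbb EZ^2$. A density bounded by $f_*(0)$ has variance at least $1/\{12f_*(0)^2\}$, so $\lambda c\,\mathbb ER^2\le12f_*(0)^2$. On each side of zero, $\rho'$ is Lipschitz with constant $c\,\mathbb ER^2$. With (11), this gives a.e. on each side of $1/2$
$$|S_*''|/S_*\le\lambda c\,\mathbb ER^2/S_*^2\le3/m^2.\tag{14}$$

Write $u=\sin^2(t/2)$, and set
$$d(t)=\sqrt{m(u)},\qquad H(t)=1/S_*(\max\{m(u),k^{-2}\}).$$
The function $d$ is $\frac12$-Lipschitz. The monotonicity of $S_*$ and $S_*/m$ therefore gives
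$$H(t+s)\le(1+k|s|)^2H(t).\tag{15}$$

Let $\mathcal J(s)\propto\{\sin(js/2)/\sin(s/2)\}^8$, with $j=\lfloor k/4\rfloor$, have integral one on $[-\pi,\pi]$. This Jackson kernel is an even trigonometric polynomial of degree at most $k-2$, and $\mathcal J(s)\le Ck(1+k|s|)^{-8}$. Define
$$P(u)=\int_{-\pi}^{\pi}H(t+s)\mathcal J(s)\,ds.$$
It is a positive polynomial in $u$ with the required degree and symmetry. By (15), $PS_*\le C$ everywhere.

Suppose that $d=d(t)\ge2/k$. On $[t-d,t+d]$ the truncation in $H$ is inactive and $H\le4H(t)$. There, (11) and (14) give $|H'|\le CH(t)/d$ and $|H''|\le CH(t)/d^2$, except for corners where $u=1/2$. A corner can lie in this interval only if $d>1/3$. Hence, for $|s|\le d$,
$$|H(t+s)+H(t-s)-2H(t)|\le CH(t)(s^2/d^2+|s|).$$
By (15), the range $|s|>d$ contributes at most $CH(t)(kd)^{-5}$ to $|P(u)-H(t)|$. Combining these bounds, we get for all $u$
$$|PS_*-1|\le C\{k^{-1}+(1+k^2m)^{-1}\}.$$
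Squaring and integrating proves the upper bound.

**Lower bound on $1-\bar e_k$.** We use only symmetric error laws. At such laws, replacing $\varphi(u)$ by $\{\varphi(u)-\varphi(1-u)\}/2$ preserves $\gamma$ and does not increase $N$. So let $\varphi$ be a symmetric polynomial score of degree at most $k-1$, scaled to be calibrated. Let $1-\zeta$ be the infimum of its ARE over symmetric laws in $\mathcal F$, so that $0\le\zeta\le1$. Put
$$P=\varphi',\qquad\sigma=\frac{\rho'(\varphi)}{N(\varphi)^2},\qquad S(u)=\int_u^1\sigma,\qquad\nu(\delta)=2\int_0^\delta PS.$$
By (8), $\int\varphi\sigma=\int PS=1$.

*Step 1: stretching and shrinking the tails.* For $\delta\le1/2$, define $g$ by $g(1/2)=0$ and $g'=P\,1(m<\delta)$. Then $0\le g/\varphi\le1$ and $\int g\sigma=\nu(\delta)$. For $\kappa\in\{1/2,2\}$, put $Q=\varphi+(\kappa-1)g$. By (9) and convexity of the square,
$$\frac{N(Q)^2}{N(\varphi)^2}\le\int\Big\{1+(\kappa-1)\frac g\varphi\Big\}^2\varphi\sigma\le1+(\kappa^2-1)\nu(\delta).$$
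Also $\int P/Q'=1-2\delta+2\delta/\kappa$.

To pass to laws in $\mathcal F$, choose Lipschitz functions $\kappa_j$ of $m$, with values in $[1/2,2]$, converging a.e. to $Q'/P$. Define $Q_j$ by
$$Q_j(1/2)=0,\qquad Q_j'=\kappa_jP+1/(j\sqrt m).$$
The law $F_j$ with this quantile function is symmetric and has bounded support. Its density vanishes at the ends of the support and has the bounded derivative $\frac12\{(Q_j')^{-2}\}'\circ F_j$. So $F_j\in\mathcal F$. Moreover, $Q_j\to Q$ uniformly and $\gamma(\varphi,F_j)=\int P/Q_j'\to\int P/Q'$. Therefore
$$1-\zeta\le\{1+(\kappa^2-1)\nu(\delta)\}(1-2\delta+2\delta/\kappa)^2.$$
The choices $\kappa=1/2$ and $\kappa=2$ give, respectively,
$$\nu(\delta)\le2\zeta+6\delta,\qquad\zeta\ge\delta-3\nu(\delta).\tag{16}$$

*Step 2: using the degree.* Since a maximum of two nonnegative numbers lies between half their sum and their sum, the polynomial
$$T(u)=\frac{P(u)}{N(\varphi)^2}\Big\{\mathbb ER\,u(1-u)+c\,\mathbb ER^2\int_u^1\varphi\Big\}$$
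satisfies $T/2\le PS\le2T$. It has degree at most $2k$, and $T(0)=0$.

We may assume that $\zeta\le k^{-2}$. Then (16) and $\int T\le2$ give $\int_0^\delta T\le8\delta$ for all $\delta\in[k^{-2},1]$.

Define the Fejér polynomial by $\Phi(\sin^2t)=\sin^2(kt)/(k\sin t)^2$. It has degree $k-1$ and satisfies
$$0\le\Phi(u)\le\min\{1,(k^2u)^{-1}\},\qquad\Phi\ge4/\pi^2\ \text{ on }[0,k^{-2}].$$
Summing over dyadic intervals gives $\int\Phi^2T\le Ck^{-2}$.

Markov's inequality states that $\|B'\|_\infty\le2l^2\|B\|_\infty$ on $[0,1]$ for a polynomial $B$ of degree at most $l$. It implies $\|B\|_\infty\le8l^2\int|B|$. Applying both to $B=\Phi^2T$ gives $\|B'\|_\infty\le Ck^2$. As $B(0)=0$, it follows that $T(u)\le Ck^2u$ on $[0,k^{-2}]$.

Thus $\nu(\delta)\le C_3k^2\delta^2$ for $\delta\le k^{-2}$, with an absolute constant $C_3\ge1$. Taking $\delta=1/(6C_3k^2)$ in (16) yields $\zeta\ge1/(12C_3k^2)$. ∎

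### A.5 Proof of Theorem 3.1

Criterion (4) is unchanged by a common shift of the residuals, so assume $\mathbb E\mathbf X=\mathbf 0$. The notation $\widetilde O$ suppresses powers of $\log r$. Note that $\|\varphi_n\|_\infty\le\|\varphi_n'\|_\infty$.

For i.i.d. real pairs $(\xi_i,\tau_i)$, symmetrization followed by Doob's inequality along the sorted $\tau_i$ gives
$$\mathbb E\sup_x\Big|\frac1n\sum_i\xi_i1(\tau_i\le x)-\mathbb E\{\xi_11(\tau_1\le x)\}\Big|^2\le\frac{16\,\mathbb E\xi_1^2}n.\tag{17}$$
If $\xi_i=W_i\,a(\mathbf X_i,\epsilon_i)$, the right side is $\widetilde O(r^{-1})\,\mathbb Ea^2$.

*Step 1: two weighted processes.* Fix $\mathbf t$ and put $\mathbf b=\mathbf t/\sqrt r$. Let $F_{\mathbf b}$ be the distribution function of $e_i=\epsilon_i-\mathbf X_i^\top\mathbf b$. The variables $U_i^{\mathbf b}=F_{\mathbf b}(e_i)$ are uniform, and $\|F_{\mathbf b}-F\|_\infty=O(r^{-1/2})$. With $\bar W=n^{-1}\sum_iW_i$, define
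$$G(u)=\frac1{n\bar W}\sum_iW_i1(U_i^{\mathbf b}\le u),\qquad\mathbf M(u)=\frac1n\sum_iW_i\mathbf X_i1(U_i^{\mathbf b}\le u).$$
By (17), $\bar W\to1$ in probability, and $\sup_u|G(u)-u|\le\delta:=r^{-1/3}$ with probability tending to one. Taylor's formula and (12) give, uniformly in $u$,
$$\mathbb E\mathbf M(u)=\mathbb E\{\mathbf XF(F_{\mathbf b}^{-1}(u)+\mathbf X^\top\mathbf b)\}=f(Q(u))\Sigma\mathbf b+O(r^{-3/4}).\tag{18}$$

Apply (17) to the coordinates of $W_i\mathbf X_i1(|U_i^{\mathbf b}-v|\le2\delta)$. Using the fourth moment of $\mathbf X$, (12) and (18), we obtain uniformly in $v$
$$\mathbb E\sup_{|u-v|\le2\delta}\|\mathbf M(u)-\mathbf M(v)\|=\widetilde O(r^{-1/2}\delta^{1/4}).\tag{19}$$

*Step 2: removing the ranks.* A subgradient of (4) at $\boldsymbol\beta_0+\mathbf b$ is $-\mathbf S_n(\mathbf b)$, where $\mathbf S_n(\mathbf b)=\sum_i\mathbf X_i\int_{I_i}\varphi_n$. Put
$$\mathbf T_n(\mathbf b)=\frac1n\sum_iW_i\mathbf X_i\varphi_n(U_i^{\mathbf b}).$$
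Let $\mathbf M^\sharp$ be the continuous function that vanishes at zero and has slope $\bar W\mathbf X_i$ on $I_i$. Then $\mathbf M^\sharp(1)=\mathbf M(1)$, and integration by parts gives
$$\bar W\mathbf S_n(\mathbf b)-\mathbf T_n(\mathbf b)=\int\varphi_n'\,(\mathbf M-\mathbf M^\sharp).$$
For $v\in I_i$, the value $\mathbf M^\sharp(v)$ is a convex combination of $\mathbf M(U_i^{\mathbf b}-)$ and $\mathbf M(U_i^{\mathbf b})$. On the event in Step 1, $|v-U_i^{\mathbf b}|\le\delta$. By (19), the last display is $o_p(r^{-1/2})$.

*Step 3: linearization.* Integration by parts and (18) give
$$\mathbb E\mathbf T_n(\mathbf b)=-\gamma(\varphi_n,F)\Sigma\mathbf b+\widetilde O(r^{-3/4}).$$
Since $|U_i^{\mathbf b}-U_i|\le C\|\mathbf b\|(1+\|\mathbf X_i\|)$, the covariance of $\mathbf T_n(\mathbf b)-\mathbf T_n(\mathbf 0)$ is $\widetilde O(r^{-2})$.

The vector $\mathbf Z_n=\sqrt r\,\mathbf T_n(\mathbf 0)$ is centered with covariance $\Omega(\varphi_n,w_n)$. The third absolute moments of its summands total $\widetilde O(r^{-1/2})$. Hence $\mathbf Z_n\xrightarrow{d}\mathcal N(\mathbf 0,\Omega)$, and for each $\mathbf t$,
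$$\sqrt r\,\mathbf S_n(\mathbf t/\sqrt r)=\mathbf Z_n-\gamma\Sigma\mathbf t+o_p(1).$$

Subgradients are monotone along segments, so upper and lower Riemann sums give
$$r\{D_{\varphi_n}(\boldsymbol\beta_0+\mathbf t/\sqrt r)-D_{\varphi_n}(\boldsymbol\beta_0)\}=-\mathbf t^\top\mathbf Z_n+\tfrac\gamma2\mathbf t^\top\Sigma\mathbf t+o_p(1).$$
If convex random functions have such a pointwise expansion, with a tight linear term and a positive definite quadratic term, their minimizers are within $o_p(1)$ of the minimizer of the quadratic (Hjort and Pollard, 1993, Basic Corollary). That minimizer is $\gamma^{-1}\Sigma^{-1}\mathbf Z_n$. ∎

### A.6 Proof of Theorem 4.1

Theorem 3.1, applied to the pilot with all weights equal to one, gives $\widehat{\boldsymbol\beta}_P-\boldsymbol\beta_0=O_p(r_0^{-1/2})$. The estimators $\widehat{\boldsymbol\mu}$ and $\widehat A$ have the same rate. The largest pilot covariate has norm $O_p(r_0^{1/4})$, so $\|\widehat F-F\|_\infty=O_p(r_0^{-1/4})$.

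Every subsequence therefore has a further subsequence along which, almost surely, these four errors are $O(r_0^{-1/5})$ and the pilot law of $\widehat R$ converges to that of $R$, together with its second moment. It suffices to argue conditionally on the pilot along such a subsequence.

*The score.* The pilot proportion with $\widehat R>0$ eventually exceeds $r/n$, so the calibration equation has a solution $\widehat\lambda$. The estimate of $\rho$ converges locally uniformly and is eventually at least $|x|\,\mathbb ER/2$. By dominated convergence, the left side of (6) converges for each $\lambda$, and strict monotonicity gives $\widehat\lambda\to\lambda$.

Thus $\varphi_n\to\varphi_*$ and $\varphi_n'\to\varphi_*'$ pointwise. Applying (11) to the estimated law gives
$$0\le\varphi_n'\le C/\max(m,\eta),\qquad|\varphi_n|\le C\log\{1/(2m)\}.$$
By (12), $\varphi_n'\,(f\circ Q)\le Cm^{-1/2}$. Hence $\gamma(\varphi_n,F)\to\gamma(\varphi_*,F)\in(0,\infty)$.

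*The design.* Write the probabilities in Algorithm 1 as $rw_n/n$, and put
$$\widetilde w_n=(1-\eta)\min\{n/r,\,R|\varphi_n(U)|\}+\eta.$$
Both $w_n$ and $\widetilde w_n$ are at least $\eta$, and
$$|w_n-\widetilde w_n|\le C\eta^{-1}r_0^{-1/5}(1+\|\mathbf X\|)^2.$$
It follows that $\mathbb E|w_n-\widetilde w_n|\to0$ and
$$\|\Omega(\varphi_n,w_n)-\Omega(\varphi_n,\widetilde w_n)\|\le C\eta^{-5}r_0^{-1/5}\to0.$$

Finally, $\widetilde w_n\to w_{\varphi_*}$ a.s., and we have the bounds
$$\widetilde w_n\le1+R|\varphi_n|,\qquad R^2\varphi_n^2/\widetilde w_n\le2(R|\varphi_n|+R^2\varphi_n^2),\qquad\|\widetilde{\mathbf X}\|\le CR.$$
Dominated convergence gives $\mathbb Ew_n\to1$ and $\Omega(\varphi_n,w_n)\to\Omega(\varphi_*,w_{\varphi_*})$. Theorem 3.1 completes the proof. ∎
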